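\documentclass[12pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathrm I_n}
\newcommand{\DCIC}{\mathrm{DCIC}}
\newcommand{\APP}{\mathrm{APP}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Proof of Selection Consistency for the
Descriptive-Complexity Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Descriptive-Complexity Information Criterion (DCIC) of Zhang, Liu
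and Yang recovers the true linear model under sub-Weibull noise when
the competing models are separated from it in approximation error or in
penalty. The known proof uses a different probabilistic argument for
each of three classes of competitors and imports two sub-Weibull
concentration inequalities. We give a short proof that imports none.
One deterministic inequality reduces every competitor to a single
positive semidefinite quadratic form in the noise. We bound its upper
tail by comparing even moments with those of a Gaussian vector whose
coordinates are randomly set to zero. The argument is the same for all
tail exponents $\alpha\in(0,2]$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Penalties built from code lengths make it possible to select among
exponentially many regression models. The main theorem of
\citet[Theorem~2.1]{zly2026} shows that such a penalty identifies the
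true model without near-orthogonality of the design, even for noise
with tails heavier than Gaussian. This paper simplifies its proof.

\subsection{Two questions}
\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
\item The original proof makes five tail estimates: one for overfitted
models, two for underfitted models, and two for wrong models. The last
class also requires a truncation and a two-case analysis of a
signal-to-noise ratio. Can one estimate serve for all competitors?

\item Those estimates come from a Bernstein-type inequality for linear
forms and from the sub-Weibull Hanson--Wright inequality, which in turn
rests on decoupling and on moment theorems for random chaoses. Can the
theorem be proved without these tools?
\end{enumerate}

\subsection{The framework and main result}\label{sub:framework}
We observe $y=\mu_n+\varepsilon\in\mathbb R^n$ with $\mu_n=X\beta^*$.
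The design $X\in\mathbb R^{n\times p}$ is deterministic, and $\beta^*$
has support $S^*$. The standardized noise $\xi:=\varepsilon/\sigma$ has
independent coordinates, and for fixed $\alpha\in(0,2]$ and $\zeta>0$,
\begin{equation}\label{eq:noise}
\E\xi_i=0,\qquad \E\xi_i^2=1,\qquad
\Pr(|\xi_i|>t)\le 2e^{-(t/\zeta)^\alpha}\quad(t\ge2).
\end{equation}
Throughout, $\gamma:=2/\alpha\ge1$. The candidates form a list
$\M_n\ni S^*$ of subsets of $\{1,\dots,p\}$. A candidate $S$ of size
$s$, with code length $C_S$ and residual sum of squares $\RSS(S)$,
receives the score
\[
\DCIC(S):=\RSS(S)/\sigma^2+\eta_ns+\lambda C_S^\gamma .
\]

Both questions have a positive answer. First, the noise term that is
linear in $\xi$ can be absorbed into the quadratic term by adding a
rank-one matrix. A competitor can then beat $S^*$ only if one form
$\xi^\top H\xi$, with $0\preceq H\preceq2\I$, is large
(Lemma~\ref{lem:reduction}).

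Second, there is $\kappa=\kappa(\alpha,\zeta)>0$ such that every such
$H$ satisfies
\begin{equation}\label{eq:tail}
\Pr\bigl(\xi^\top H\xi\ge4\tr H+x^\gamma+z^\gamma\bigr)
\le2e^{-\kappa(x+z)}\qquad(x,z\ge0).
\end{equation}
We prove this from the inequalities of Jensen, Minkowski and Markov
(Lemma~\ref{lem:tail}). Each of the three hypotheses of the theorem
then supplies a choice of $x$ and $z$, and a union bound finishes the
proof.

The coefficient $4$ in \eqref{eq:tail} matters. The hypothesis on wrong
models allows this much per additional dimension whatever $\alpha$ and
$\zeta$ are, so a bound with leading term $C(\alpha,\zeta)\tr H$ would
not suffice. We obtain it by comparing the symmetrized noise with
Gaussian variables of large variance that are switched on with small
probability. Their variance stays equal to $2$, while their higher
moments are as large as needed.

\subsection{Related literature}
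Code-length penalties were developed for risk bounds by
\citet{barron1991} and \citet{yang1999}. Separation conditions for the
consistency of subset selection appear in \citet{shen2012} and
\citet{guo2020}. The theorem proved here is due to \citet{zly2026},
whose proof is the only one we know. We keep their union bound over
three classes and their way of summing over each class, since these are
built into the hypotheses. Absorbing a cross term into the
approximation error is a standard step in oracle inequalities
\citep{birge2001}.

Inequality \eqref{eq:tail} is not new as a statement. It follows from
the Hanson--Wright inequalities of \citet{gotze2021} for $\alpha\le1$
and \citet{sambale2023} for $1<\alpha\le2$. These build on the chaos
estimates of \citet{kolesko2015} and \citet{adamczak2012},
respectively. Our contribution on this side is a direct proof.

Its ingredients have precedents. Termwise comparison of even moments is
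the classical proof of the inequality of \citet{khintchine1923}.
Passing from linear to quadratic forms by averaging over a random
direction goes back to \citet{mz1939}, and \citet{hsu2012} used
Gaussian averaging for sub-Gaussian quadratic forms. Their leading term
involves the variance proxy rather than the variance. Our estimate
\eqref{eq:compare} is a finite-order version of the Bernstein moment
condition that \citet{bellec2019} combined with decoupling.
\citet{khribch2026} compare variables under Bernstein moment bounds
with Gaussian mixtures in the convex order. Combinatorial moment
methods for polynomials and quadratic forms are developed by
\citet{schudy2012} and \citet{he2024}; the former assume a bound on
ratios of successive moments similar to the one in
Lemma~\ref{lem:sum}. None of these results is used below.

\subsection{Notation and Organization}
The columns of $X$ indexed by $S$ span a space of dimension $r_S$, and
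$P_S$ denotes the orthogonal projection onto it. Put $s:=|S|$,
$s^*:=|S^*|$, $\widetilde r_S:=r_{S\cap S^*}$, and
\[
\APP(S):=\|(\I-P_S)\mu_n\|_2^2/\sigma^2 .
\]
We write $\preceq$ for the semidefinite order on symmetric matrices and
$\|W\|_{L^k}:=(\E|W|^k)^{1/k}$.

Section~\ref{sec:consistency} states the theorem and explains its
constants, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} deduces the theorem from \eqref{eq:tail}, and
Appendix~\ref{app:auxiliary} proves \eqref{eq:tail}.

\section{Model selection consistency of DCIC}\label{sec:consistency}
The set $\{1,\dots,p\}$ is divided into $q$ disjoint nonempty atoms.
Every candidate is a union of atoms, and $S^*$ consists of $q^*$ of
them. Let $\Delta^+(S)$ count the atoms in $S\setminus S^*$ and
$\Delta^-(S)$ those in $S^*\setminus S$. A competitor $S\ne S^*$ is
overfitted ($S\in\M_{\rm sup}$) if $S\supset S^*$, underfitted
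($S\in\M_{\rm sub}$) if $S\subset S^*$, and wrong ($S\in\M_{\rm w}$)
otherwise. Let $N(\ell)$ be the number of underfitted models with
$\Delta^-(S)=\ell$. The penalty gap is
\[
u_S:=\eta_n(s-s^*)+\lambda(C_S^\gamma-C_{S^*}^\gamma),
\]
and for wrong models we set
\begin{align*}
D_S&:=\min\left\{C_S,\
\log\left[\binom{q^*}{\Delta^-(S)}\binom{q-q^*}{\Delta^+(S)}\right]\right\},\\
B_S&:=\tfrac14\lambda D_S^\gamma+\tfrac14\log\log n+2(r_S-\widetilde r_S).
\end{align*}

Call $c>0$ a \emph{tail constant} if \eqref{eq:tail} holds with $c$ in
place of $\kappa$ for all $n$ and all orthogonal projections $H$. By
Lemma~\ref{lem:tail}, every $c\le\kappa(\alpha,\zeta)$ is a tail
constant.

\begin{theorem}[\citealp{zly2026}, Theorem~2.1]\label{thm:main}
There are constants $\lambda_{\rm sel}$ and $c_{\rm sel}$, depending
only on $\alpha$ and $\zeta$, with the following property. Let
$\eta_n\to\infty$, $\sum_{S\in\M_n}e^{-C_S}\le1$ and
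$\lambda\ge\lambda_{\rm sel}$. Fix a tail constant $c_1$ and constants
$\tilde c_1\in(0,c_1)$ and $c_2\ge c_{\rm sel}$. Suppose that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Overfitted models satisfy $C_S\ge C_{S^*}$, and for all $j\ge1$,
\[
\sum_{S\in\M_{\rm sup},\ \Delta^+(S)=j}
\exp\bigl\{-c_1\lambda^{\alpha/2}(C_S-C_{S^*})\bigr\}
\le\exp\bigl\{\tilde c_1(\eta_nj)^{\alpha/2}\bigr\}.
\]
\item Underfitted models satisfy
\[
\APP(S)\ge c_2\Bigl\{\eta_n(s^*-s)
+\lambda(C_{S^*}^\gamma-C_S^\gamma)_+
+\log^\gamma N\bigl(\Delta^-(S)\bigr)\Bigr\}.
\]
\item Wrong models with $2B_S>u_S$ satisfy $\APP(S)\ge2(2B_S-u_S)$.
\end{enumerate}
Then, as $n\to\infty$,
\[
\Pr\Bigl(\min_{S\in\M_n,\ S\ne S^*}\DCIC(S)>\DCIC(S^*)\Bigr)\to1 .
\]
\end{theorem}

\begin{remark}[The constant $c_1$]\label{re:c1}
The printed statement in \citet{zly2026} does not say what $c_1$ is.
Their proof takes it to be the constant in the exponential bound for
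overfitted models, as their Appendix~A.3 makes explicit. That constant
is a tail constant. Indeed, Case~1 of their Lemma~A.1 starts from a
bound $\Pr(\xi^\top H\xi\ge r+w)\le2\exp(-cw^{\alpha/2})$, for
projections of rank $r$ and $w\ge r\ge1$, and arrives at
$c_1\le2^{\alpha/2-1}c$. For $w=3r+x^\gamma+z^\gamma$, concavity gives
$cw^{\alpha/2}\ge c_1(x+z)$. Thus Theorem~\ref{thm:main} covers their
value of $c_1$.
\end{remark}

\begin{remark}[$c_1$ cannot be arbitrary]\label{re:counter}
The theorem would be false if every $c_1>0$ were allowed. Take standard
Gaussian noise, $\alpha=2$, $X=\I$, singleton atoms and $S^*=\{1\}$.
Let the competitors be $\{1,i\}$ for $2\le i\le n$, and let
$C_S=\eta_n=\log n$ for all $n$ candidates. The Kraft sum is $1$,
conditions (ii) and (iii) are vacuous, and the inequality in (i) holds
with $\tilde c_1=1$ and $c_1=2$. However,
$\DCIC(\{1,i\})-\DCIC(S^*)=\log n-\xi_i^2$ and
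$\max_{i\ge2}\xi_i^2/\log n\to2$ in probability. The probability of
selecting $S^*$ therefore tends to zero, for every $\lambda$.
\end{remark}

\begin{remark}
The proof gives $\lambda_{\rm sel}=2(2/\kappa)^\gamma$ and
$c_{\rm sel}=\max\{4,2\kappa^{-\gamma}\}$. It also covers nonnegative
code lengths with Kraft sum at most a fixed $K_0$: the only change is
that $5$ becomes $K_0+4$ in \eqref{eq:count}.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}
Selection consistency of DCIC follows from one deterministic inequality
and one upper tail bound. The three hypotheses are lower bounds on the
same quantity, the margin $G_S$ in \eqref{eq:margin}. A reader who
grants the Hanson--Wright inequality, as the original proof does, needs
only Appendix~\ref{app:proofs}. Appendix~\ref{app:auxiliary} removes
that dependence as well.

The noise enters Appendix~\ref{app:proofs} only through
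\eqref{eq:tail}, so the theorem also holds for dependent noise that
satisfies this inequality, with constants depending on $\alpha$ and
$\kappa$. We have not revisited the risk bounds or the search algorithm
of \citet{zly2026}.

\appendix

\section{Proofs of main results}\label{app:proofs}
The following deterministic lemma applies to all competitors at once.

\begin{lemma}\label{lem:reduction}
For every $S\in\M_n$ there is a nonrandom matrix $H_S$ with
$0\preceq H_S\preceq2\I$ and $\tr H_S\le r_S-\widetilde r_S+2$ such
that
\[
\DCIC(S)-\DCIC(S^*)\ge\tfrac12\APP(S)+u_S-\xi^\top H_S\xi .
\]
For $S\in\M_{\rm sup}$, the matrix $H_S$ is the projection
$P_S-P_{S^*}$.
\end{lemma}

\begin{proof}
Write $(\I-P_S)\mu_n/\sigma=av$ with $a=\APP(S)^{1/2}$, where $v$ is a
unit vector if $a>0$ and $v=0$ if $a=0$. Set
\[
H_S:=P_S-P_{S\cap S^*}+2vv^\top .
\]
Here $P_S-P_{S\cap S^*}$ is a projection of rank $r_S-\widetilde r_S$
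whose range is orthogonal to $v$, and $v=0$ when $S\supset S^*$. This
gives the stated properties of $H_S$. Since $P_{S^*}\mu_n=\mu_n$,
\[
\DCIC(S)-\DCIC(S^*)
=a^2+2a\,v^\top\xi-\xi^\top(P_S-P_{S^*})\xi+u_S .
\]
Now use $2a\,v^\top\xi\ge-a^2/2-2(v^\top\xi)^2$ and
$P_{S^*}\succeq P_{S\cap S^*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:tail}, and put
$\lambda_{\rm sel}:=2(2/\kappa)^\gamma$ and
$c_{\rm sel}:=\max\{4,2\kappa^{-\gamma}\}$. Let $n$ be so large that
$\eta_n>8$ and $\tau_n:=\frac12\log\log n-8>0$. The Kraft inequality
implies $C_S\ge0$. Define
\begin{equation}\label{eq:margin}
\pi_S:=\Pr\{\DCIC(S)\le\DCIC(S^*)\},\qquad
G_S:=\tfrac12\APP(S)+u_S-4\tr H_S .
\end{equation}
By Lemma~\ref{lem:reduction} and \eqref{eq:tail}, for $x,z\ge0$,
\begin{equation}\label{eq:master}
G_S\ge x^\gamma+z^\gamma
\quad\Longrightarrow\quad
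\pi_S\le2e^{-\kappa(x+z)} .
\end{equation}
It suffices to show that $\sum_{S\ne S^*}\pi_S\to0$. We will use that
$F(t):=\sum_{j\ge1}\exp(-tj^{\alpha/2})$ tends to zero as $t\to\infty$,
by dominated convergence.

\medskip\noindent
\textbf{Case 1: $S\in\M_{\rm sup}$.} Let $j=\Delta^+(S)$. Both $j$ and
$\tr H_S$ are at most $s-s^*$, and
$C_S^\gamma-C_{S^*}^\gamma\ge(C_S-C_{S^*})^\gamma$ because
$\gamma\ge1$. Hence
\[
G_S\ge(\eta_n-4)j+\lambda(C_S-C_{S^*})^\gamma .
\]
As $H_S$ is a projection, \eqref{eq:master} holds with $c_1$ in place
of $\kappa$. Summing with (i) and using $\tilde c_1<c_1$, we get
\[
\sum_{S\in\M_{\rm sup}}\pi_S
\le2F\bigl(c_1(\eta_n-4)^{\alpha/2}-\tilde c_1\eta_n^{\alpha/2}\bigr)\to0 .
\]

\medskip\noindent
\textbf{Case 2: $S\in\M_{\rm sub}$.} Let $\ell=\Delta^-(S)$, so that
$1\le\ell\le s^*-s$. Here $\tr H_S\le2$, and $-u_S$ is at most the sum
of the first two terms in the braces in (ii). Since
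$c_2\ge c_{\rm sel}$,
\[
G_S\ge(\eta_n-8)\ell+\{\kappa^{-1}\log N(\ell)\}^\gamma .
\]
By \eqref{eq:master}, each of the $N(\ell)$ such models has
$\pi_S\le2N(\ell)^{-1}\exp[-\kappa\{(\eta_n-8)\ell\}^{\alpha/2}]$.
Therefore
\[
\sum_{S\in\M_{\rm sub}}\pi_S\le2F\bigl(\kappa(\eta_n-8)^{\alpha/2}\bigr)\to0 .
\]

\medskip\noindent
\textbf{Case 3: $S\in\M_{\rm w}$.} Since $\APP(S)\ge0$, condition (iii)
says exactly that $\frac12\APP(S)+u_S\ge2B_S$ for all wrong models.
Thus
\[
G_S\ge2B_S-4(r_S-\widetilde r_S)-8
=\tau_n+\tfrac12\lambda D_S^\gamma
\ge\tau_n+(2D_S/\kappa)^\gamma .
\]
A wrong model has $\Delta^-(S)=\ell\ge1$ and $\Delta^+(S)=j\ge1$, and
at most $\binom{q^*}{\ell}\binom{q-q^*}{j}$ models share these values.
Consequently,
\begin{equation}\label{eq:count}
\sum_{S\in\M_{\rm w}}e^{-2D_S}
\le\sum_{S\in\M_{\rm w}}e^{-C_S}
+\sum_{\ell=1}^{q^*}\binom{q^*}{\ell}^{-1}
 \sum_{j=1}^{q-q^*}\binom{q-q^*}{j}^{-1}\le5,
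\end{equation}
because $\sum_{i=1}^m\binom mi^{-1}\le(m-1)/m+1\le2$ for $m\ge1$. Now
\eqref{eq:master} gives
\[
\sum_{S\in\M_{\rm w}}\pi_S\le10\exp(-\kappa\tau_n^{\alpha/2})\to0 .\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:auxiliary}

\begin{lemma}\label{lem:sum}
Let $T=W_1+\dots+W_n$ have independent summands. Suppose that each
$W_i$ either takes values in $[0,h]$, or equals $\rho_ig_i^2$ with
$g_i\sim N(0,1)$ and a constant $\rho_i\in[0,h/2]$. Then
$\|T\|_{L^k}\le\E T+kh$ for all integers $k\ge1$.
\end{lemma}

\begin{proof}
For all integers $m\ge0$,
\[
\E W_i^{m+1}\le(\E W_i+mh)\,\E W_i^m .
\]
This is an equality for $m=0$. For $m\ge1$ it follows from $W_i\le h$
or from $\E g_i^{2m+2}=(2m+1)\E g_i^{2m}$. By independence, a monomial
$\Pi=\prod_iW_i^{m_i}$ of degree $m$ therefore satisfies
\[
\E(\Pi T)\le\sum_i(\E W_i+m_ih)\,\E\Pi=(\E T+mh)\,\E\Pi .
\]
Since $T^m$ is a sum of such monomials,
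$\E T^{m+1}\le(\E T+mh)\,\E T^m$. Apply this for $m=0,\dots,k-1$.
\end{proof}

\begin{lemma}\label{lem:tail}
Under \eqref{eq:noise}, there is $\kappa>0$, depending only on $\alpha$
and $\zeta$, such that \eqref{eq:tail} holds for every nonrandom matrix
$H$ with $0\preceq H\preceq2\I$.
\end{lemma}

\begin{proof}
\textbf{Moments of the noise.} Let $\theta:=1/(2\zeta^\alpha)$. By
\eqref{eq:noise}, splitting the integral at $t=2^\alpha$,
\[
\E e^{\theta|\xi_i|^\alpha}
=1+\int_0^\infty\theta e^{\theta t}\Pr(|\xi_i|^\alpha>t)\,dt
\le e^{2^\alpha\theta}+2=:A_0 .
\]
The inequality $(w^m/m!)^\gamma\le e^{\gamma w}$ at
$w=\theta|\xi_i|^\alpha/\gamma$ then gives
$\E\xi_i^{2m}\le A_0(\gamma/\theta)^{\gamma m}(m!)^\gamma$. Let
$V:=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Its
coordinates are independent and symmetric, and
$\E V_i^{2m}\le4^m\E\xi_i^{2m}$. With $A:=4A_0(\gamma/\theta)^\gamma$
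we obtain
\[
\E V_i^2=2,\qquad \E V_i^{2m}\le A^m(m!)^\gamma\quad(m\ge1).
\]
In particular, $A\ge2$.

\medskip\noindent
\textbf{Comparison with a sparse Gaussian vector.} Fix an integer
$k\ge1$ and put $L:=A^2k^{\gamma-1}\ge4$. Let
\[
Y_i:=\sqrt{b_i}\,g_i,\qquad g_i\sim N(0,1),\qquad
\Pr(b_i=L)=2/L=1-\Pr(b_i=0),
\]
with all $b_i$ and $g_i$ independent. Then $\E Y_i^2=2=\E V_i^2$. For
$2\le m\le k$ we have $m\le2(m-1)$, $m!\le k^{m-1}$ and
$m!\le(2m-1)!!$, so
\begin{equation}\label{eq:compare}
\E V_i^{2m}\le A^m(m!)^{\gamma-1}\,m!
\le2L^{m-1}(2m-1)!!=\E Y_i^{2m}.
\end{equation}
It follows that, for every $a\in\mathbb R^n$,
\[
\E(a^\top\xi)^{2k}\le\E(a^\top V)^{2k}\le\E(a^\top Y)^{2k}.
\]
The first inequality is Jensen's, since $\E(V\mid\xi)=\xi$. For the
second, expand both sides. By symmetry only the terms with all
exponents even survive, and these compare one by one.

Now average over an independent $a\sim N(0,H)$. For fixed
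$w\in\mathbb R^n$ we have
$\E_a(a^\top w)^{2k}=(2k-1)!!\,(w^\top Hw)^k$. Hence
\[
\|\xi^\top H\xi\|_{L^k}\le\|Y^\top HY\|_{L^k}.
\]

\medskip\noindent
\textbf{Control of $Y^\top HY$.} Condition on $b=(b_i)$. By rotation
invariance, $Y^\top HY$ is distributed as $\sum_i\rho_ig_i^2$, where
the $\rho_i$ are the eigenvalues of
$\operatorname{diag}(b)^{1/2}H\operatorname{diag}(b)^{1/2}$. They lie
in $[0,2L]$, and their sum is $T:=\sum_iH_{ii}b_i$.
Lemma~\ref{lem:sum} with $h=4L$ gives
\[
\E\{(Y^\top HY)^k\mid b\}\le(T+4kL)^k .
\]
The summands of $T$ are independent and lie in $[0,2L]$, and
$\E T=2\tr H$. Minkowski's inequality and Lemma~\ref{lem:sum} with
$h=2L$ yield
\[
\|\xi^\top H\xi\|_{L^k}\le\|T\|_{L^k}+4kL
\le2\tr H+6kL=2\tr H+6A^2k^\gamma .
\]

\medskip\noindent
\textbf{From moments to tails.} Put $K:=(12A^2)^{1/\gamma}$. By
Markov's inequality,
\[
\Pr\bigl\{\xi^\top H\xi\ge4\tr H+(Kk)^\gamma\bigr\}\le2^{-k},
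\]
which is trivially true for $k=0$ as well. Choose
$k=\lfloor(x+z)/(2K)\rfloor$. Then $(Kk)^\gamma\le x^\gamma+z^\gamma$
and $2^{-k}\le2\cdot2^{-(x+z)/(2K)}$. This proves \eqref{eq:tail} with
$\kappa:=(\log2)/(2K)$.
\end{proof}

\end{document}
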